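# Online Classification with Specificity Constraints against Reactive Opponents: Attainability and the Optimal Anytime Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

An online meta-algorithm combines $m$ classifiers. It should keep its false positive rate below a threshold, and match the true positive rate of the best convex combination that obeys this threshold in hindsight. This goal is unattainable against arbitrary opponents, so earlier work relaxes it. We study the unrelaxed goal, with any number of strictly feasible constraints, against opponents that react to the algorithm but whose memory fades.

We first give one strategy that attains the goal almost surely against all such opponents, even discontinuous ones. It retains the convex relaxed guarantees against every other opponent. We then determine the optimal uniform rate when no horizon is given. If the opponent's long-run response lies in a known compact semialgebraic family of Lipschitz maps, regret and constraint violation can be kept of order
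$$(\ln n\cdot\ln\ln n\cdot\ln\ln\ln n\cdots)^{-2},$$
where the product includes every iterated logarithm that exceeds one. No strategy guarantees a smaller order, even with one constraint, two classifiers besides the always-negative one, and a memoryless opponent that draws one sample from the current mixture. With a known horizon $n$, the same example admits the rate $n^{-1/3}$.

## 1 Introduction

A binary classifier is commonly judged by two numbers. Its *true positive rate* (tp-rate, or sensitivity) is the share of positive instances that it flags. Its *false positive rate* (fp-rate, or one minus the specificity) is the share of negative instances that it flags. Bernstein, Mannor and Shimkin [1] posed the online version of the Neyman–Pearson problem for these metrics. An agent combines given classifiers, keeps its fp-rate below $\gamma$, and competes in tp-rate with the best mixture that is feasible on the data seen so far. Both requirements must hold at all large times.

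This is an instance of regret minimization with constraints. Mannor, Tsitsiklis and Yu [11] proved that the constrained optimum in hindsight is not attainable in general, although its convex hull is. A simpler relaxation was attained efficiently in [1]. The convex hull itself was attained efficiently in [3], and other relaxations appear in [10].

A remark in [1] suggests doing better when the opponent is less than fully adversarial. This idea was developed into opportunistic approachability [2, 12], which recovers the exact goal when the opponent's play is stationary. However, the senders facing a spam filter, or the applicants facing a screening rule, respond to the rule in use. Their play need not be stationary while the agent is learning. Moreover, several mixtures may each be optimal for the data they induce, while an average of them is far from optimal. The agent must therefore find a fixed point, and it may not jump between fixed points as its estimates improve.

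We prove three results. They concern opponents with *fading memory*, whose expected move is nearly determined by the agent's recent mixtures, and constraints that can be satisfied with a positive margin.

1. **Attainability (Theorem 4.1).** One strategy attains the exact goal against all such opponents. It needs no model, no continuity and no bound on the memory. Against arbitrary opponents it retains the guarantee of any given strategy for a convex relaxation.
2. **A uniform rate (Theorem 5.1).** Write $\Lambda(n)=\ln n\cdot\ln\ln n\cdots$. If the long-run response belongs to a known compact semialgebraic family of Lipschitz maps, the error can be kept at $O(\Lambda(n)^{-2})$. This order does not depend on the number of classifiers or constraints.
3. **Optimality (Theorem 6.1).** In one such family, the worst-case expected error of every strategy is at least a constant times $\Lambda(n)^{-2}$, infinitely often.

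In ordinary regret minimization, the doubling trick removes the need for a horizon at the cost of a constant factor [5]. Here an unknown horizon turns a polynomial rate into a logarithmic one.

The closest earlier result that we know is by Lehrer and Solan [9]. They characterized the sets that can be excluded against a player with bounded recall. The insight that nonconvex targets become reachable against such a player is theirs. Our results add exact convergence for a wider class, a simultaneous worst-case guarantee, and the optimal rate.

Fixed points of the kind we seek are called performatively stable [14]. Farina and Perdomo [8] showed that, without constraints, averaging a no-regret algorithm produces a stable mixture. Constraints invalidate this averaging, although we use it for each fixed Lagrange multiplier. We also borrow the refining homotopy of Eaves [7], essential sets of fixed points [13], and the Yomdin–Gromov parametrization lemma [15].

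Section 2 states the classification problem, and Section 3 gives the general model. Section 4 proves attainability, and Section 5 proves the uniform rate. Section 6 contains the lower bound, and Section 7 concludes.

## 2 Online Classification

Let $\mathcal A$ be a set of $m\ge2$ classifiers. At stage $n$ the agent chooses a mixture $p_n\in\Delta(\mathcal A)$. The opponent, who may know $p_n$, then produces a label $b_n\in\{1,-1\}$ and outputs $f_n(a)\in[0,1]$. Here $f_n(a)$ is the probability that classifier $a$ flags the instance. A classifier $a_n$ is drawn from $p_n$ independently of this move, and all these quantities are revealed.

For a threshold $\gamma\in(0,1)$, the reward and the cost of classifier $a$ are
$$f_n(a)\,\mathbb I\{b_n=1\}\qquad\text{and}\qquad (f_n(a)-\gamma)\,\mathbb I\{b_n=-1\}. \tag{1}$$
We credit the agent with their expectations under $p_n$. By Azuma's inequality, using $a_n$ instead changes the averages by $O(\sqrt{\ln n/n})$ almost surely.

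The agent's average cost equals the excess of its fp-rate over $\gamma$, multiplied by the frequency of negatives. Its average regret to the best feasible mixture equals its shortfall in tp-rate, multiplied by the frequency of positives. Bounds on these two averages therefore give bounds of the same order on the two rates, provided that both frequencies stay bounded away from zero. Separate specificity requirements for several groups of negatives give several costs of the form (1).

## 3 Constrained Regret Minimization against Reactive Opponents

### 3.1 Model Definition

We allow $\ell\ge1$ constraints. An outcome is a *table* $z$ that lists a reward $r(a,z)\in[0,1]$ and a cost $c(a,z)\in[-1,1]^\ell$ for each $a\in\mathcal A$. Both extend linearly to mixtures and to averages of tables. Inequalities between vectors are coordinatewise, and $|\cdot|$ is the maximum norm.

The constrained best-response envelope is
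$$r^*(z)=\max\{r(p,z):p\in P(z)\},\qquad P(z)=\{p\in\Delta(\mathcal A):c(p,z)\le0\}.$$
We set $r^*(z)=0$ if $P(z)$ is empty. Define the *stage vector*
$$X(p,z)=(r(p,z),c(p,z),z),$$
and let $\bar x_n=(\bar r_n,\bar c_n,\bar z_n)$ be its average over the first $n$ stages. The *error* of $x=(r,c,z)$ is
$$\operatorname{err}(x)=\max\{0,\ r^*(z)-r,\ c_1,\dots,c_\ell\}\in[0,1].$$
The unrelaxed goal of [1, 11] is that $\operatorname{err}(\bar x_n)\to0$ almost surely.

A table has *margin* $\rho\in(0,1]$ if $c(p^\circ,z)\le-\rho$ for some mixture $p^\circ$.

**Lemma 3.1.** *If the table of $x$ has margin $\rho$, then $\operatorname{err}(x')\le\operatorname{err}(x)+3|x-x'|/\rho$ for every $x'$.*

*Proof.* Put $\delta=|x-x'|$. If $p\in P(z')$, then $c(p,z)\le\delta$, so $(\rho p+\delta p^\circ)/(\rho+\delta)\in P(z)$. Hence $r^*(z')\le r^*(z)+\delta+\delta/\rho$. The agent's reward and costs differ by at most $\delta$. ∎

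### 3.2 Opponents with Fading Memory

**Definition 3.1** (Fading Memory). *An opponent has fading memory, of size at most $M$, if there are a nonincreasing sequence $\kappa(\tau)\ge0$ with $\sum_{\tau\ge1}\kappa(\tau)\le M$ and measurable maps $F_\tau$ with the following property. Suppose that, after any history, the agent plays mixtures $p_1,\dots,p_\tau$ fixed in advance. Then the conditional mean of the last of the $\tau$ outcomes is within $\kappa(\tau)$ of $F_\tau(p_1,\dots,p_\tau)$.*

Take all the mixtures equal to $p$. Conditioning on the history $\tau$ stages before the end shows that
$$|F_{\tau'}(p,\dots,p)-F_\tau(p,\dots,p)|\le\kappa(\tau)+\kappa(\tau')\qquad(\tau'>\tau).$$
Thus the *response* $\Phi(p)=\lim_\tau F_\tau(p,\dots,p)$ exists and is within $\kappa(\tau)$ of $F_\tau(p,\dots,p)$. If $p$ is held for $L$ stages after any history, it follows that
$$\Big|\,\mathbb E\Big[\sum_{i=1}^L z_i\,\Big|\,\text{history}\Big]-L\,\Phi(p)\Big|\le2M. \tag{2}$$

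Attainability will require only the following Slater condition in addition.

**Assumption 3.1** (Strict Feasibility). *There are $\rho\in(0,1]$ and a mixture $p^\circ$, both unknown to the agent, such that $\mathbb E[c(p^\circ,z_n)\mid\text{history},p_n]\le-\rho$ always.*

For a uniform rate we restrict the possible responses. Recall that a set is semialgebraic if it is a finite Boolean combination of polynomial inequalities. A map is semialgebraic if its graph is.

**Definition 3.2** (Response Model). *A response model consists of a compact semialgebraic set $\Omega$ and a continuous semialgebraic map $(\omega,p)\mapsto\Phi_\omega(p)$ from $\Omega\times\Delta(\mathcal A)$ to tables. The map is Lipschitz in $p$, uniformly in $\omega$, and all its values have a common margin $\rho>0$. An opponent follows the model if it has fading memory and its response is $\Phi_\omega$ for some $\omega$.*

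### 3.3 Application to Online Classification

Suppose that the always-negative classifier belongs to $\mathcal A$, and that a negative label always has conditional probability at least $\pi>0$. Then Assumption 3.1 holds with $\rho=\gamma\pi$. The following opponents have fading memory.

- **(a)** The law of the outcome is a fixed function of the last $d$ classifiers used, or of $d$ independent samples from $p_n$. The response is a polynomial of degree at most $d$.
- **(b)** The opponent is a hidden finite-state machine, driven by the classifiers used, that resets with a fixed positive probability at each stage. The response is a rational function.
- **(c)** The law of the outcome is an arbitrary measurable function of the last $d$ mixtures.

Classes (a) and (b) give response models once $\pi$, $d$, the number of states and the reset probability are fixed. Theorem 4.1 covers all three classes.

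## 4 Record and Replay

We first state the guarantee to be retained against arbitrary opponents. Let $\bar q_n$ be the empirical distribution of the outcomes. A *convex relaxation* is a convex function $\varphi(q)$ that is at most the value of $r^*$ at the mean table of $q$. A *fallback* for $\varphi$ is a strategy that ensures
$$\varphi(\bar q_n)-\bar r_n\le o(1),\qquad \bar c_n\le o(1), \tag{3}$$
uniformly over all outcome sequences. The relaxed envelope of [1] is a convex relaxation. For finitely many outcomes and satisfiable constraints, [3] provides a fallback for the closed convex hull of $r^*$.

**Trials.** For $\lambda\in[0,1]^\ell$, put $\lambda_0=1-\max_i\lambda_i$ and
$$R_\lambda(x)=\max_{a\in\mathcal A}\big[\lambda_0(r(a,z)-r)-\lambda\cdot(c(a,z)-c)\big].$$
This function is convex in $x$ and Lipschitz in $\lambda$.

At *level* $k$, we run one trial for each $\lambda$ in the grid of mesh $k^{-2}$ on $[0,1]^\ell$. A trial lasts $k^8$ stages. It uses $k^2$ copies of exponential weights in rotation, as in [16], each with gains $\lambda_0r-\lambda\cdot c$. Its *record* consists of the list of mixtures played and the average stage vector $x$. Each copy plays $k^6$ times, so the standard regret bound [5] gives
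$$R_\lambda(x)\le O(k^{-3})$$
against any opponent. To *replay* a record is to play its list again, ignoring the new outcomes.

**Balanced points.** Define $x(\lambda,s)$ on $[0,1]^\ell\times[1,\infty)$ as follows. At $s=k$, interpolate the level-$k$ record vectors multilinearly in $\lambda$. Between integers, interpolate linearly in $s$.

On the slab $k\le s\le k+1$, the vector $x(\lambda,s)$ is a convex combination of at most $2^{\ell+1}$ records, whose multipliers are within $k^{-2}$ of $\lambda$. Hence
$$R_\lambda(x(\lambda,s))\le O(k^{-2}). \tag{4}$$
Divide this slab into closed cubes of side $k^{-3}$, called *cells*. Since $x(\cdot,\cdot)$ is $O(k^2)$-Lipschitz on the slab, it varies by $O(1/k)$ on each cell.

Let $c$ be the cost component of $x(\lambda,s)$. Call $(\lambda,s)$ *balanced* if $\lambda$ is the projection of $\lambda+c$ onto $[0,1]^\ell$. Equivalently,
$$c_i>0\Rightarrow\lambda_i=1,\qquad c_i<0\Rightarrow\lambda_i=0. \tag{5}$$

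Form a graph on the cells that contain a balanced point, joining two cells if they intersect. Add a root adjacent to all such cells in the first slab. Let $v_1,v_2,\dots$ be the successive positions of a depth-first search from the root, including its backtracking steps. Let $k_j$ be the slab of $v_j$, with $k_j=1$ at the root. Then $k_j\le j$, and $v_j$ is determined by the records of levels at most $j+1$.

**Lemma 4.1.** *Whatever the records are, the search never stops, and $k_j\to\infty$.*

*Proof.* Browder's theorem [4] concerns a continuous family of self-maps of a cube, indexed by a compact interval. It states that the set of pairs (fixed point, index) has a connected subset that meets both ends of the interval. Thus, for every $k$, a connected set of balanced points meets both $s=1$ and $s=k$. The finitely many cells that meet this set form a connected subgraph.

The component of the root is therefore infinite, and the search never stops. The graph is locally finite, and the search crosses each edge at most twice. Each vertex, and hence each slab, is visited finitely often. ∎

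---

**Algorithm 1** Record and Replay

**Initialization:** Run the trials of level 1.

**In phase** $j=1,2,\dots$:

1. Run the trials of level $j+1$. Choose a balanced point in $v_j$, and let $x^j$ be its vector. At the root, use any record.
2. For $j!$ stages, replay the records that make up $x^j$. At the start of each replay, choose the record that is furthest behind its share of the time.
3. If a fallback is supplied, test after each stage of step 2 whether $L\operatorname{err}(x')>n/k_j$. Here $n$ is the overall time, $L$ is the time spent so far in step 2, and $x'$ is the average stage vector over those $L$ stages. When the test first succeeds, start the fallback afresh and use it for the rest of the phase.

---

**Theorem 4.1.** *(i) Against every opponent with fading memory that satisfies Assumption 3.1, Algorithm 1 has $\operatorname{err}(\bar x_n)\to0$ almost surely, with or without a fallback.*

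*(ii) If a fallback for a convex relaxation $\varphi$ is supplied, then against every opponent $\limsup_n(\varphi(\bar q_n)-\bar r_n)\le0$ and $\limsup_n\bar c_n\le0$.*

*Proof.* Constants in this proof may depend on $m,\ell,M$ and $\rho$.

*Records can be reproduced.* Consider a level-$k$ record with mixtures $p_i$, and put $\tau=k^2$. Let $\hat x$ be the average, over positions $i\ge\tau$, of
$$X\big(p_i,F_\tau(p_{i-\tau+1},\dots,p_i)\big). \tag{6}$$
Because of the rotation, all the mixtures in (6) are determined at position $i-\tau$. Given the history at that position, the mean of the $i$th stage vector is therefore within $\kappa(\tau)\le M/k^2$ of (6).

The deviations from these conditional means form a martingale difference sequence along each residue class modulo $\tau$. By Azuma's inequality, a given coordinate of the sum over a class exceeds $k^4$ in absolute value with probability at most $2e^{-k^2/8}$. Level $k$ has polynomially many trials and classes. The Borel–Cantelli lemma then shows that, almost surely, all records of large level $k$ satisfy $|x-\hat x|=O(k^{-2})$.

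In a replay, the mixtures are fixed in advance. The conditional mean of its average stage vector is thus within $O(k^{-2})$ of $\hat x$, and hence of $x$. Assumption 3.1 also gives $c(p^\circ,z)\le-\rho+O(k^{-2})$ for the table $z$ of the record.

*Balanced points have small error.* Let $\lambda$ be the multiplier of the point chosen in phase $j$, and write $x^j=(r,c,z)$. By (5), $\lambda\cdot c\ge0$. Inequality (4) gives
$$\lambda_0(r(p,z)-r)-\lambda\cdot c(p,z)\le O(k_j^{-2})\qquad\text{for all }p. \tag{7}$$
For large $j$, the right side is at most $\rho/4$, and $c(p^\circ,z)\le-\rho/2$. Taking $p=p^\circ$ yields
$$-\lambda_0+(1-\lambda_0)\rho/2\le\rho/4,$$
so $\lambda_0\ge\rho/6$. No $\lambda_i$ equals 1, and (5) gives $c\le0$. Applying (7) to $p\in P(z)$, we obtain
$$\operatorname{err}(x^j)=O(k_j^{-2}). \tag{8}$$

*Proof of (i).* Imagine that the replays of phase $j$ continue to the end of the phase. This agrees with the actual play until the test succeeds.

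In phase $j$ we have $n\ge(j-1)!$, so $j=O(\ln n)$. No record ever gets more than one replay ahead of its share. All time shares are therefore correct to within $O(j^8)$ stages.

The sums of the stage vectors over completed replays, centered at their conditional means, form a martingale. It has at most $n$ increments, each of size $O(j^8)$. By Azuma's inequality and the Borel–Cantelli lemma, its size is at most $n^{2/3}$ for all large $n$, almost surely. Consequently
$$L\,|x'-x^j|=O(L/k_j^2+n^{2/3})=o(n/k_j). \tag{9}$$
By (8) and Lemma 3.1, the test succeeds in only finitely many phases.

At a time $n$ in phase $j$, the trials and the phases before $j-1$ occupy $o(n)$ stages. By (9), $\bar x_n$ is within $o(1)$ of the segment from $x^{j-1}$ to $x^j$. For large $j$ the cells $v_{j-1}$ and $v_j$ intersect, so this segment has length $O(1/k_j)$. Now (8) and Lemma 3.1 give (i).

*Proof of (ii).* Apart from $o(n)$ stages, the play up to time $n$ consists of at most two replay segments and two fallback segments. Remove from each replay segment the stage, if any, at which the test succeeded. The cumulative regret and cost of what remains are at most $n/\min\{k_{j-1},k_j\}$, which is $o(n)$ by Lemma 4.1.

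Since $\varphi\le r^*$, the same bound holds for the shortfall relative to $\varphi$. The fallback segments contribute $o(n)$ by (3). Finally, convexity bounds $n\varphi(\bar q_n)$ by the sum of the corresponding quantities over the segments and the leftover stages. ∎

## 5 Slow Continuation

Theorem 4.1 provides no uniform rate, because the search may backtrack a long way. Given a response model, the agent can avoid backtracking. It commits only to sets of mixtures that will still contain a solution after every later refinement of its estimate.

Define
$$\Lambda(x)=1\quad(1\le x\le e),\qquad \Lambda(x)=\ln x\cdot\Lambda(\ln x)\quad(x>e).$$

**Theorem 5.1.** *For every response model there is a constant $C$ such that Algorithm 2 below, which uses only the model, has the following property. For every $M$ there is $N_0$ such that, against every opponent that follows the model with memory size at most $M$,*
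$$\mathbb P\big\{\operatorname{err}(\bar x_n)>C\,\Lambda(n)^{-2}\big\}\le n^{-2}\qquad\text{for all }n\ge N_0.$$
*In particular, the error is $O(\Lambda(n)^{-2})$ almost surely. It is also of this order in expectation, uniformly over these opponents.*

We need two lemmas and a schedule. Put
$$e_\omega(p)=\operatorname{err}\big(X(p,\Phi_\omega(p))\big).$$
This function is semialgebraic in $(\omega,p)$. By Lemma 3.1 it is continuous, and
$$|e_\omega(p)-e_{\omega'}(p)|\le3\|\Phi_\omega-\Phi_{\omega'}\|/\rho, \tag{10}$$
where $\|\cdot\|$ is the supremum norm over $p$.

**Where to go.** Let $T(p,z)$ be the Euclidean projection of $p+r(\cdot,z)$ onto $P(z)$. The mixing argument of Lemma 3.1 shows that $P(z)$ is continuous on tables with positive margin, so $T$ is continuous there. Moreover, $T(p,z)=p$ exactly when $p$ maximizes $r(\cdot,z)$ over $P(z)$. Thus the zeros of $e_\omega$ are the fixed points of $T_\omega(p)=T(p,\Phi_\omega(p))$.

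We use the fixed point index [6]. It assigns an integer to a continuous self-map of the simplex and a relatively open set in which the fixed points form a compact set. It has three properties that we need.

- The index of the whole simplex is 1.
- The index of a set is the sum of the indices of any finitely many disjoint open subsets that together contain its fixed points.
- The index is unchanged by a homotopy whose fixed points in the set stay within a compact subset of it.

For $\delta>0$, the compact semialgebraic set $\{e_\omega\le\delta\}$ has finitely many connected components. For each component $U$, the set $U\cap\{e_\omega<\delta\}$ is therefore relatively open. Call $U$ *essential* if $T_\omega$ has nonzero index on this set. The indices sum to 1, so an essential component exists.

**Lemma 5.1.** *Let $U$ be an essential component of $\{e_\omega\le\delta\}$, where $\delta\le1$. Suppose that $\|\Phi_\omega-\Phi_{\omega'}\|\le\rho\delta/12$ and $0<\delta'\le\delta/2$. Then $U$ contains an essential component of $\{e_{\omega'}\le\delta'\}$.*

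*Proof.* The tables $z_s(p)=(1-s)\Phi_\omega(p)+s\Phi_{\omega'}(p)$ have margin $\rho/2$. Thus $T(p,z_s(p))$ is a homotopy from $T_\omega$ to $T_{\omega'}$. By Lemma 3.1, each of its fixed points satisfies
$$e_\omega(p)\le(6/\rho)(\rho\delta/12)=\delta/2.$$
Hence $T_{\omega'}$ also has nonzero index on $U\cap\{e_\omega<\delta\}$.

By (10), $\{e_{\omega'}\le\delta'\}\subset\{e_\omega<\delta\}$. Each component of the first set is therefore contained in $U$ or disjoint from it. By additivity, one of those contained in $U$ is essential. ∎

**How to travel.** The next bound does not depend on $\delta$, however narrow the components become.

**Lemma 5.2.** *There is a constant $K$, depending only on the model, with the following property. Any two points in a component $U$ of $\{e_\omega\le\delta\}$ are joined by a path $\sigma:[0,1]\to U$ for which*
$$Y(s)=X\big(\sigma(s),\Phi_\omega(\sigma(s))\big)$$
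*has a $K$-Lipschitz derivative, with $Y'(0)=Y'(1)=0$.*

*Proof.* We use the Yomdin–Gromov lemma for families [15, Section 5]. For a semialgebraic family of subsets of a fixed bounded cube, it provides a constant $J$ with the following property. Each member of the family is the union of the images of at most $J$ maps of class $C^2$, defined on open unit cubes, whose partial derivatives of order at most two are bounded by $J$.

Apply this lemma to the compact graphs
$$S_{\omega,\delta}=\{(p,X(p,\Phi_\omega(p))):e_\omega(p)\le\delta\}.$$
The maps and their first derivatives are Lipschitz, so they extend to the closed cubes. The extended images are compact connected subsets of $S_{\omega,\delta}$.

Two points in one component are therefore linked by a chain of at most $J$ images in which consecutive images intersect. Within each image, follow the image of a straight segment. Give each piece equal time and use the time change $u\mapsto3u^2-2u^3$. The velocity then vanishes at all junctions, and its Lipschitz constant is bounded in terms of $J$ and the dimension. ∎

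**How fast to travel.** We first note that $\Lambda(x)/x$ is nonincreasing. Indeed, away from breakpoints, $E(x)=x\Lambda'(x)/\Lambda(x)$ vanishes for $x<e$ and satisfies
$$E(x)=\frac{1+E(\ln x)}{\ln x}\qquad(x>e).$$
This gives $E(x)\le1$ when $\ln x<e$, and inductively $E(x)\le2/e$ when $\ln x>e$. It follows that
$$\Lambda(x^2)\le4\Lambda(x),\qquad \ln x\le\Lambda(x)\le(\ln x)^2\qquad(x\ge e). \tag{11}$$

Our clock is the super-logarithm
$$\operatorname{slog}x=\int_1^x\frac{du}{u\,\Lambda(u)},\qquad\text{which satisfies}\qquad\operatorname{slog}(e^x)=1+\operatorname{slog}x. \tag{12}$$
Define real numbers $n_j$ by $\operatorname{slog}n_j=j/4$, so that $n_{j+4}=e^{n_j}$. Since $\ln(n_j/n_{j-1})\ge\Lambda(n_{j-1})/4$, the ratios $n_j/n_{j-1}$ tend to infinity. Therefore
$$\frac{\ln n_j}{\ln n_{j-1}}=\frac{n_{j-4}}{n_{j-5}}\to\infty. \tag{13}$$

Put $\delta_j=n_{j-1}^{-4}$. *Block* $k$ consists of the stages $k^2,\dots,(k+1)^2-1$. *Phase* $j$ consists of the blocks that start in $[n_j,n_{j+1})$. The agent holds one mixture throughout each block.

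---

**Algorithm 2** Slow Continuation

**Initialization:** Play arbitrarily until all remaining phases are long enough for step 1.

**In phase** $j$:

1. In the first $\lfloor n_j^{1/4}\rfloor$ blocks, play the points of a net of $\Delta(\mathcal A)$ with mesh $O(n_j^{-1/(4m)})$. Choose $\omega_j\in\Omega$ to minimize the largest discrepancy between $\Phi_{\omega_j}$ and the average tables observed.
2. Choose an essential component $U_j$ of $\{e_{\omega_j}\le\delta_j\}$, inside $U_{j-1}$ if possible. Choose a point $p^j\in U_j$.
3. If $U_j\subset U_{j-1}$, let $\sigma_j$ be the path in $U_{j-1}$ from $p^{j-1}$ to $p^j$ that Lemma 5.2 gives for $\omega_{j-1}$. Otherwise, including in the first such phase, let $\sigma_j\equiv p^j$.
4. In each remaining block $k$, play $\sigma_j(4\operatorname{slog}(k^2)-j)$.

---

*Proof of Theorem 5.1.* Let $n\in[n_j,n_{j+1})$ be sufficiently large in terms of the model and $M$. Since $n_{j-3}=\ln n_{j+1}\ge\ln n$, (11) gives
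$$\delta_{j-2}\le(\ln n)^{-4}\le\Lambda(n)^{-2}. \tag{14}$$

*Estimation.* Call block $k$ good if its average table is within $k^{-1/4}$ of $\Phi(p)$, where $p$ is its mixture. By (2), the Doob martingale of the sum of its tables has increments at most $2+4M$. Its initial value is within $2M$ of $(2k+1)\Phi(p)$. Azuma's inequality bounds the probability that the block is not good by $O(e^{-c\sqrt k})$, with $c=c(M)>0$.

Hence all blocks from phase $j-2$ onward are good, except with probability at most $\exp(-n_{j-2}^{1/5})$. By (13), $n_{j-2}\ge n_{j-3}^{10}\ge(\ln n)^{10}$. The exceptional probability is thus at most $n^{-2}$. Assume from now on that all these blocks are good.

For $i\in\{j-2,j-1,j\}$, the Lipschitz property and (13) give
$$\|\Phi_{\omega_i}-\Phi\|=O(n_i^{-1/(4m)})=o(\delta_i).$$
Lemma 5.1 therefore applies twice, and $U_j\subset U_{j-1}\subset U_{j-2}$.

*A smooth reference curve.* Let $Y_{j-1}$ and $Y_j$ be the curves that Lemma 5.2 associates with $\sigma_{j-1}$ and $\sigma_j$. They satisfy
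$$|Y_{j-1}(1)-Y_j(0)|\le\|\Phi_{\omega_{j-2}}-\Phi_{\omega_{j-1}}\|\le\delta_{j-2}.$$
Translate $Y_j$ to close this gap, and concatenate the two curves into a curve $Y$ on $[j-1,j+1]$. Both velocities vanish at the junction, so $Y'$ is $K$-Lipschitz. Every $Y(s)$ is within $\delta_{j-2}$ of a vector with margin $\rho$ and error at most $\delta_{j-2}$.

Put $s_t=4\operatorname{slog}t$, and let $\langle\cdot\rangle$ denote the average over integers $t\in[\sqrt n,n]$. By (13), these stages belong to phases $j-1$ and $j$.

Consider a complete block $k$ in this range that is not used for estimation. Its average stage vector is within $k^{-1/4}+2\delta_{j-2}$ of $Y(s_{k^2})$, and $s_t$ varies by $O(1/k)$ over the block. All other stages up to time $n$ number $O(n^{3/4})$. Thus
$$|\bar x_n-\langle Y(s_t)\rangle|\le2\delta_{j-2}+O(n^{-1/16}). \tag{15}$$

*The cost of moving.* Expand $Y$ at $\bar s=\langle s_t\rangle$. The linear term averages to zero, so
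$$|\langle Y(s_t)\rangle-Y(\bar s)|\le\tfrac K2\langle(s_t-\bar s)^2\rangle\le\tfrac K2\langle(s_n-s_t)^2\rangle.$$
By (11) and (12),
$$s_n-s_t\le\frac{4\ln(n/t)}{\Lambda(\sqrt n)}\le\frac{16\ln(n/t)}{\Lambda(n)}.$$
Also $\langle\ln^2(n/t)\rangle\le\int_0^1\ln^2u\,du=2$. Hence
$$|\langle Y(s_t)\rangle-Y(\bar s)|\le256K\,\Lambda(n)^{-2}. \tag{16}$$
Inequalities (14)–(16) and Lemma 3.1 complete the proof. ∎

## 6 The Case of Two Classifiers and the Null Classifier

We now show that the order in Theorem 5.1 cannot be improved. Fix $\gamma\in(0,1)$ and let $\mathcal A=\{-1,0,1\}$, where classifier $0$ never flags an instance. Put
$$h=\min\{\gamma,1-\gamma\}/3,\qquad D=\gamma/h,\qquad B=4(D+1).$$

The opponent has parameters $\theta\in\{-\frac12,\frac12\}$ and $\varepsilon\in[0,\frac13]$. At each stage it draws one sample $v$ from the current mixture, and then a sign $\xi\in\{-1,1\}$ with mean $\varepsilon(v-\theta)$. The label is an independent fair coin. For $a=\pm1$, the outputs are
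$$f(a)=\frac{B+(2-v)a}{B+3}\ \text{ on a positive},\qquad f(a)=\gamma+h(a-v+\xi)\ \text{ on a negative}.$$

All outputs lie in $[0,1]$. These opponents have memory size $M=0$. Their responses are linear in $p$ and have margin $\gamma/2$, so they form a response model.

**Theorem 6.1.** *There is $c_\gamma>0$ with the following property. For every strategy and every sufficiently large power of two $N$, there are a time $n\in[N,2^N]$ and an opponent in this family such that*
$$\mathbb E\operatorname{err}(\bar x_n)\ge c_\gamma\,\Lambda(n)^{-2}.$$

*Proof.* Write $y_t=p_t(1)-p_t(-1)$ and $w_t=p_t(0)$. Let $u_n$ and $V_n$ be the mean and the variance of $y_1,\dots,y_n$. We first show that
$$\mathbb E\big[V_n+\varepsilon|u_n-\theta|\big]\le C_\gamma\big(\mathbb E\operatorname{err}(\bar x_n)+n^{-1/2}\big). \tag{17}$$

Let $\hat x_n$ be obtained from $\bar x_n$ by replacing each table with its conditional mean. Multiply rewards by $2(B+3)$ and costs by $2/h$, and let $e$ be the error of $\hat x_n$ in these units. With $g_t=\varepsilon(y_t-\theta)$, the mean table at stage $t$ is
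$$r(a)=B+(2-y_t)a,\quad c(a)=a-y_t+g_t\quad(a=\pm1),\qquad r(0)=0,\quad c(0)=-D.$$

The agent's reward is $(1-w_t)B+(2-y_t)y_t$, and its cost is $g_t+w_t(y_t-g_t-D)$. Since $y_t-g_t=(1-\varepsilon)y_t+\varepsilon\theta\in[-1,1]$, averaging the costs gives
$$\bar g\le e+(D+1)\bar w. \tag{18}$$

The mixture of classifiers $\pm1$ with mean $u_n-\bar g$ has average cost zero. Its average reward is $B+(2-u_n)(u_n-\bar g)$. Comparing this with the agent's reward, we get
$$e\ \ge\ V_n+B\bar w-(2-u_n)\bar g\ \ge\ V_n+B\bar w+|\bar g|-4\max\{\bar g,0\}.$$
By (18) and the choice of $B$, we obtain $V_n+\varepsilon|u_n-\theta|\le5e$.

It remains to pass to $\bar x_n$. If $|\hat x_n-\bar x_n|\le\gamma/4$, the table of $\bar x_n$ has margin $\gamma/4$. Lemma 3.1 then gives
$$\operatorname{err}(\hat x_n)\le\operatorname{err}(\bar x_n)+12|\hat x_n-\bar x_n|/\gamma.$$
Otherwise this inequality holds because errors are at most 1. Finally, $\hat x_n-\bar x_n$ is an average of bounded martingale differences, so $\mathbb E|\hat x_n-\bar x_n|=O(n^{-1/2})$. This proves (17).

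*At time $N$ the agent cannot know where to go.* Take $\varepsilon=1/(2\sqrt N)$, and reveal $v$ and $\xi$ to the agent after each stage. For the two values of $\theta$, the conditional means of $\xi$ differ by $\varepsilon$ and lie in $[-\frac12,\frac12]$. The relative entropy between the two laws of the first $N$ stages is therefore at most $\frac43N\varepsilon^2=\frac13$.

By Pinsker's inequality, their total variation distance is less than $\frac12$. Since $|u-\frac12|+|u+\frac12|\ge1$ for all $u$, one value of $\theta$ satisfies
$$\mathbb E|u_N-\theta|\ge\tfrac14. \tag{19}$$
Fix this opponent. Suppose that $\mathbb E\operatorname{err}(\bar x_n)<c\,\Lambda(n)^{-2}$ throughout $[N,2^N]$. For large $N$, the right side of (17) is then at most $2cC_\gamma\Lambda(n)^{-2}$ on this interval.

*By time $2^N$ it must have arrived.* From (17) and (11),
$$\mathbb E|u_{2^N}-\theta|\le\frac{2cC_\gamma}{\varepsilon\,\Lambda(2^N)^2}=O(N^{-3/2}). \tag{20}$$

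*It cannot travel that fast.* Splitting $y_1,\dots,y_{2n}$ into two halves gives $(u_{2n}-u_n)^2\le V_{2n}$. Use (17) and Jensen's inequality at each doubling. Since $\Lambda$ is nondecreasing, (12) yields
$$\mathbb E|u_{2^N}-u_N|\le\sqrt{2cC_\gamma}\sum_{k=\log_2N+1}^{N}\frac1{\Lambda(2^k)}\le\sqrt{2cC_\gamma}\;\frac{\operatorname{slog}(2^N)-\operatorname{slog}N}{\ln2}\le\frac{\sqrt{2cC_\gamma}}{\ln2}.$$
Choose $c=c_\gamma$ so that the last expression equals $\frac18$. For large $N$, this bound and (20) contradict (19). ∎

**Remark.** Suppose that the horizon $n$ is known. The agent can play each of the three classifiers for $\lceil n^{2/3}\rceil$ stages, fit a parameter $\omega$, and then hold a zero of $e_\omega$. The responses are linear, so the expected fitting error is $O(n^{-1/3})$ uniformly in $p$. By Lemma 3.1, the expected error at time $n$ is $O(n^{-1/3})$. This strategy never corrects its small residual error. A strategy whose error tends to zero must correct it, and the correction may require a move of constant length.

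## 7 Conclusion

Under strict feasibility, the unrelaxed goal of online classification with specificity constraints is attainable against every opponent with fading memory. No convex worst-case guarantee has to be given up for this. For semialgebraic response models, the optimal uniform rate without a horizon is $\Lambda(n)^{-2}$.

The two proofs give the same explanation for this rate. Moving a distance $d$ during one doubling of time costs an error of order $d^2$. Evidence that first becomes visible at time $N$ forces a move of constant length by a time exponential in $N$. The agent must therefore be able to advance at constant speed on the scale of $\operatorname{slog}n$, and this speed is also sufficient.

We close with four remarks on scope. First, the algorithms are not claimed to be efficient, and the constant in Theorem 5.1 depends on the model. Second, Theorem 6.1 bounds the worst case over a family, at some time in each interval $[N,2^N]$. Particular opponents and particular models may allow faster convergence. Third, its opponent samples the current mixture, and we have not determined the optimal rate against opponents that see only past actions. Finally, as in [1, 11], the benchmark is evaluated on the data that actually occurred, rather than on the data that another mixture would have induced.
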